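# A Two-Layer Proof That a Perfect Weights Component Yields Optimal In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theoretical result of Fu, Yang, Wang, Lu and Zheng (2024) concerns a Transformer that represents the factors of each input perfectly. It says that three further layers suffice to find a hidden factor in context and predict a label. We give a shorter construction with two single-head layers and only two operations, a weighted prefix sum and an equality test. It computes the posteriors of the hidden factor and the label exactly, up to normalization, so no predictor does better. The published numerical guarantees cannot be proved as printed: we show that for some parameters they exceed what any predictor can achieve. Our theorem gives each published guarantee in every case where it is true, and the best possible value in all cases.

## 1 Introduction

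This paper is about the construction with which Fu et al. (2024) explain learning plateaus in in-context learning. In their task each image has several factors. One hidden factor determines the labels through an unknown map. The model sees some labelled images and must label one more.

**Weights and context components.** Fu et al. separate knowing the factor values of an image, the *weights component*, from knowing which factor matters, the *context component*. Their Proposition E.3 assumes a perfect weights component at layer $k$. It asserts a formula for the probability of finding the hidden factor at layer $k+2$, and another for the accuracy at layer $k+3$. Its proof builds circuits for matching, copying, accumulating, masking and retrieving, and then estimates their errors.

**Key observations.** A factor can be the hidden one exactly when it partitions the context as the labels do. This holds exactly when one signed sum of distinct powers of two vanishes, and two prefix sums compute that number. The same sums identify the possible labels, so no retrieval layer is needed. Since the output is the posterior, optimality needs no error analysis.

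**Contributions.** **a)** We construct two single-head layers that are optimal for both metrics, under the original hypotheses and within the original size bounds (Theorem 4.3). **b)** We deduce every true instance of the published guarantees (Corollary 4.4). **c)** We show that some instances are false, so a correction is unavoidable (Proposition 5.1).

## 2 Related works

**Constructions for this task.** The closest work is Appendix E of Fu et al. (2024), and we know of no other proof of its proposition. Encoding a set of positions as a binary number, and comparing the code of a factor with the code of a label, are their ideas. We add the single test that compares whole partitions and the direct computation of the posterior. We use none of their lemmas. Abernethy et al. (2023) construct Transformers for related sparse retrieval tasks.

**Bayesian accounts of in-context learning.** Keeping the hypotheses consistent with the data is the version space method of Mitchell (1982). Xie et al. (2022) interpret in-context learning as Bayesian inference. Agarwal et al. (2025) and Dalal et al. (2026) compare trained Transformers with exact posteriors over random bijections. They use the same elementary count of bijections as our Proposition 3.2.

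**Tools for building Transformers.** Encoding a context by a number appears in the contextual mappings of Yun et al. (2020). Attention that depends only on positions is studied by Back de Luca et al. (2024). Equality tests and gates made of a few ReLUs are standard; see, for example, Liu et al. (2023). We prove the versions that we need.

## 3 Task Design

### 3.1 Dataset Construction

**Notations.** There are $n$ factors with $q$ values each ($n_e$ and $n_v$ in Fu et al.). A sequence has $L$ examples $(x_t,y_t)$, and $v_t^e$ is the value of factor $e$ in the image $x_t$. For $0\le i<L$, the context $s_c$ consists of the first $i$ examples. The prompt is $x_p=x_{i+1}$, with label $y_p$. The bracket $[\,\cdot\,]$ is $1$ if all the conditions inside it hold, and $0$ otherwise.

**Definition 3.1** (The setting $D_{\rm rnd}$). Each image is determined by its factor values, which are uniform on $\{1,\dots,q\}$. The hidden factor $e_h$ is uniform on $\{1,\dots,n\}$, and $m$ is a uniform permutation of $\{1,\dots,q\}$. All these choices are independent, and $y_t=m(v_t^{e_h})$.

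This is the distribution used in the proof of Fu et al.

### 3.2 Analysis

Encode the positions before $t$ at which a value or a label occurred by

$$
A_{e,v}(t)=\sum_{b<t}2^b[v_b^e=v],\qquad B_y(t)=\sum_{b<t}2^b[y_b=y],\qquad u_e(t)=A_{e,v_t^e}(t). \tag{1}
$$

Two such codes are equal exactly when their sets of positions are equal.

Let $S$ be the set of *consistent* factors: those $e$ with $[v_a^e=v_b^e]=[y_a=y_b]$ for all $a,b\le i$. It contains $e_h$. Let $Z$ be the number of labels absent from the context. Put $\kappa_y=Z$ if $y$ is absent, and $\kappa_y=1$ otherwise.

**Proposition 3.2.** *With the codes evaluated at $t=i+1$,*

$$
\mathbb P(e_h=e\mid s_c,x_p)=\frac{[e\in S]}{|S|},\qquad
\mathbb P(y_p=y\mid s_c,x_p)=\frac1{|S|\,\kappa_y}\sum_{e\in S}[u_e=B_y]. \tag{2}
$$

*Proof.* The posterior of $(e_h,m)$ is uniform on the pairs that fit the context. A factor outside $S$ fits with no permutation, and a factor in $S$ fits with exactly $Z!$ permutations. This gives the first formula.

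Now condition also on $e_h=e\in S$. If the value $v_{i+1}^e$ occurred for factor $e$ in the context, then $y_p$ is the unique label with $B_y=u_e$. Otherwise $u_e=0$, and $y_p$ is uniform on the $Z$ labels with $B_y=0$. Averaging over $S$ gives the second formula. ∎

### 3.3 Evaluation framework

Both metrics apply a linear map to the state of the prompt token and select a largest coordinate. The **context component score** is the probability that this probe returns $e_h$. The **accuracy** is the probability that the output head returns $y_p$.

Let $\sigma_i$ and $\alpha_i$ be the largest probabilities of guessing $e_h$ and $y_p$, respectively, over *all* rules that see $(s_c,x_p)$, randomized or not. The conditional probability that a guess is right is its posterior mass. Hence any rule that selects a candidate of largest posterior mass attains the optimum, however it breaks ties.

## 4 Construction analysis

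We use the model and the hypothesis of Fu et al.

**Definition 4.1** (Transformer). A layer applies causal attention without softmax, and then an MLP, to the token states $h_j\in\mathbb R^d$:

$$
h_j\leftarrow h_j+\sum_{\text{heads}}\ \sum_{j'\le j}\langle Qh_j,Kh_{j'}\rangle\,Vh_{j'},\qquad
h_j\leftarrow h_j+W_2\operatorname{Relu}(W_1h_j).
$$

Each head has its own $Q,K,V$, and $V$ includes the output projection.

**Definition 4.2** (Perfect weights component). Layer $k$ has a perfect weights component if, for every factor $e$, some linear map sends the state of each image $x$ to a vector $f_x^e\in\mathbb R^q$ such that $f_x^e\cdot f_{x'}^e=[v_x^e=v_{x'}^e]$.

These vectors form an orthonormal basis indexed by the values, so we take them to be one-hot. We also adopt the layout that Fu et al. fix at the start of their construction. Up to the order of coordinates, the image token and the label token of example $t$ at layer $k$ are

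$$
h_{2t-1}=(f_t,\,0,\,p_t,\,0),\qquad h_{2t}=(0,\,g_t,\,p_t,\,0). \tag{3}
$$

Here $f_t$ lists the $n$ one-hot factor values, $g_t$ is the one-hot label, and $p_t\in\mathbb R^L$ is the one-hot position. The last block is free workspace. The entries of $p_t$ sum to $1$, so affine functions of a state need no bias term.

**Theorem 4.3.** *Suppose that layer $k$ has a perfect weights component, laid out as in (3). There are two further layers, each with one head and at most $12nq$ ReLU units, and with hidden size $2nq+4q+3n+L$, that have the following property. For every $0\le i<L$, the prompt token at layer $k+2$ contains positive multiples of both posteriors in (2). Its context component score is therefore $\sigma_i$, and its accuracy is $\alpha_i$.*

Section 4.4 gives formulas for $\sigma_i$ and $\alpha_i$.

**Relation to the published statement.** Proposition E.3 of Fu et al. allows at least $n$ heads and hidden size $O(nq+L)$. It asserts score $\operatorname{srs}_i$ at layer $k+2$ and accuracy $\operatorname{cls}_i$ at layer $k+3$. Put $r=1-1/q$ and $\theta_{tj}=(q-1)^{t-j}/q^t$. After solving their recursion, these numbers are given by

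$$
1-s_t=\sum_{j=0}^t\binom tj\sum_{a=2}^n\binom na\frac{a-1}{a}\,\theta_{tj}^a(1-\theta_{tj})^{n-a}, \tag{4}
$$

$$
\operatorname{srs}_i=1-\prod_{t=0}^i(1-s_t),\qquad \operatorname{cls}_i=\frac1q+(r-r^i)\operatorname{srs}_i. \tag{5}
$$

We read them as lower bounds on performance, since $\operatorname{srs}_i$ can be negative (Appendix A).

**Corollary 4.4.** *Whenever any rule attains score at least $\operatorname{srs}_i$, our Transformer does so at layer $k+2$. Whenever any rule attains accuracy at least $\operatorname{cls}_i$, our Transformer does so at layers $k+2$ and $k+3$.*

*Proof.* Apply Theorem 4.3, giving zero weights to the unused heads and to layer $k+3$. ∎

### 4.1 Proof Sketch

The first layer computes the codes (1), and each token selects the code of its own value or label. The second layer adds the differences of the selected codes, placing each example in its own block of $L$ binary digits. The total for a factor vanishes exactly when that factor is consistent. Equality tests then produce (2).

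### 4.2 Proof of useful lemmas

**Lemma 4.5** (Prefix sum). *For any number $\beta$ and linear map $V$, one head can add*

$$\sum_{b<t}\beta^b\,(Vh_{2b-1}+Vh_{2b})$$

*to both tokens of example $t$, for all $t$.*

*Proof.* Let the query be $p_t$ and the key be $Mp_b$, where $M_{tb}=\beta^b[b<t]$. The attention weight is $M_{tb}$, which respects the causal mask. ∎

**Lemma 4.6** (Equality test). *On a finite set of states, let $w$ be a nonnegative affine function and $T$ a vector-valued affine map. Three ReLU units compute $w(h)\,[T(h)=0]$ on this set.*

*Proof.* Choose a vector $\xi$ orthogonal to none of the finitely many nonzero values of $T$. Scale it so that $\tau=\xi\cdot T$ satisfies $|\tau|\ge w$ wherever $T\ne0$. Then

$$\operatorname{Relu}(\tau+w)-2\operatorname{Relu}(\tau)+\operatorname{Relu}(\tau-w)$$

equals $w$ when $\tau=0$, and equals $0$ when $|\tau|\ge w$. ∎

There are finitely many input sequences, so Lemma 4.6 applies at every layer.

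### 4.3 Construction of Transformer

We now prove Theorem 4.3. Every new quantity is written into fresh workspace coordinates, and the residual connections keep the old ones.

**1) Layer $k+1$.** Apply Lemma 4.5 with $\beta=2$ to the blocks $f$ and $g$. Both tokens of example $t$ receive all the codes $A_{e,v}(t)$ and $B_y(t)$. By Lemma 4.6, the MLP can write

$$
U_e=\sum_vA_{e,v}\,[f_{e,v}=1]-\sum_yB_y\,[g_y=1],\qquad z_y=[B_y=0],
$$

where $f_{e,v}$ and $g_y$ are the token's own coordinates. Thus $U_e=u_e(t)$ at the image token, and $U_e=-B_{y_t}(t)$ at the label token. At the prompt, $Z=\sum_yz_y$ is now a linear function of the state.

**2) Layer $k+2$.** Apply Lemma 4.5 with $\beta=2^L$ to the coordinates $U_e$. The prompt receives

$$
D_e=\sum_{a\le i}2^{La}\bigl(u_e(a)-B_{y_a}(a)\bigr)
=\sum_{1\le b<a\le i}2^{La+b}\bigl([v_b^e=v_a^e]-[y_b=y_a]\bigr).
$$

The exponents are distinct and the coefficients lie in $\{-1,0,1\}$. The largest nonzero term, if there is one, outweighs all the others together. Hence $D_e=0$ if and only if $e\in S$.

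Let $C_{ey}$ denote the two linear equations $D_e=0$ and $U_e=B_y$. By Lemma 4.6, the MLP can write

$$
c_e=[D_e=0],\qquad
\ell_y=\sum_e\Bigl(Z\,[C_{ey},\,z_y=0]+[C_{ey},\,z_y=1]+[C_{ey},\,Z=0]\Bigr).
$$

If $Z\ge1$, a match $C_{ey}$ has weight $Z$ for a label that has occurred and weight $1$ for an absent label. If $Z=0$, every match has weight $1$. So at the prompt

$$
c_e=[e\in S],\qquad \ell_y=\frac{\max(Z,1)}{\kappa_y}\sum_{e\in S}[u_e=B_y].
$$

These are positive multiples of the posteriors (2). The probe reads $c$ and the output head reads $\ell$, so both are optimal by Section 3.3.

**3) Size.** The input occupies $nq+q+L$ coordinates, and $A,B,U,z,D,c,\ell$ occupy $nq+3q+3n$. The two MLPs use $nq+2q$ and $3nq+n$ equality tests, with three units per test. This completes the proof. ∎

### 4.4 Performance analysis

Optimality is already proved, and here we only evaluate the optimum. Fix a partition $P$ of $\{1,\dots,i\}$ into $J\le q$ blocks. Each factor independently induces $P$ with probability

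$$\pi_J=q(q-1)\cdots(q-J+1)/q^i.$$

Among the $N$ factors that do so, let $N_j$ count those that give the prompt the value of block $j$. Let $N_0$ count those that give it a new value. Then $(N_0,N_1,\dots,N_J,n-N)$ is multinomial with $n$ trials and probabilities

$$\bigl(\pi_J(q-J)/q,\ \pi_J/q,\ \dots,\ \pi_J/q,\ 1-\pi_J\bigr).$$

Given the images, the labels induce $P$ with probability $N/n$. In that event the largest masses in (2) are $1/N$ and $\max\{N_1,\dots,N_J,N_0/(q-J)\}/N$, where the last entry is omitted if $J=q$. Write $\left\{ {i\atop J}\right\}$ for the number of partitions into $J$ blocks. Summing over $P$ gives

$$
\sigma_i=\frac1n\sum_{J=0}^{\min(i,q)}\left\{ {i\atop J}\right\}\bigl(1-(1-\pi_J)^n\bigr), \tag{6}
$$

$$
\alpha_i=\frac1n\sum_{J=0}^{\min(i,q)}\left\{ {i\atop J}\right\}\,\mathbb E\max\Bigl\{N_1,\dots,N_J,\frac{N_0}{q-J}\Bigr\}. \tag{7}
$$

The hidden factor is determined when $|S|=1$, and the label is determined when also $Z\le1$. Union bounds over the other factors and over pairs of absent labels give

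$$
1-\sigma_i\le\frac{(n-1)\,q!}{q^i},\qquad
1-\alpha_i\le\frac{(n-1)\,q!}{q^i}+\binom q2\Bigl(1-\frac2q\Bigr)^i. \tag{8}
$$

## 5 Discussion

**Q1: Can the word "whenever" be removed from Corollary 4.4?** No. The following comparison is proved in Appendix A and is not used in the construction.

**Proposition 5.1.** *Fix $n,q\ge2$.*

*(a) For all large $i$, $\operatorname{srs}_i>\sigma_{i+1}\ge\sigma_i$. So the published score is unattainable even if the prompt's label is revealed. For $n=q=2$, already $\operatorname{srs}_1=7/8$, while $\sigma_1=1/2$ and $\sigma_2=3/4$.*

*(b) If $q=2$ and $n\ge4$, then $\operatorname{cls}_i>\alpha_i$ for all large $i$.*

*(c) If $q\ge3$, then $1-\alpha_i=o(1-\operatorname{cls}_i)$. So our accuracy exceeds the published one for all large $i$.*

*(d) For every $t\ge0$, $\sigma_{t+1}\ge s_t$.*

By (d), the numbers $s_t$ are valid lower bounds after a shift of index. The fault in the score lies in the product (5). It treats successive tests as failing independently, but two factors that agree on all the examples defeat every test together.

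**Q2: What makes this proof simpler?** The earlier construction has three layers. It uses a matching head for each factor and one for the labels, several copying heads, a recursion along the sequence, a masking step and a retrieval head. Ours has two heads in total, of the same form, and one kind of MLP test. It never joins an image token with its label token. Its performance guarantee follows from Bayes' rule alone.

## 6 Conclusion

Once the weights component is perfect, two single-head layers solve the task of Fu et al. optimally. This confirms their qualitative claim with one layer fewer, and replaces the values (5) by the sharp values (6) and (7).

## 7 Limitation

Like the original, our result concerns the existence of weights and says nothing about training. It assumes attention without softmax, the layout (3), and exact arithmetic. Both constructions use queries and keys of dimension $L$. Our integers $D_e$ have $O(L^2)$ bits, whereas the codes of Fu et al. have $O(L)$ bits. Their proposition places no bound on precision.

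## A Proof of Proposition 5.1

Group the factors $e$ according to the set $\{b\le t:v_b^e=v_{t+1}^e\}$. The size of the group belonging to a given $j$-element set is binomial with parameters $n$ and $\theta_{tj}$. So (4) says that

$$
1-s_t=\mathbb E\sum_G\Bigl(1-\frac1{|G|}\Bigr), \tag{9}
$$

where $G$ runs over the nonempty groups. In particular, as $n\to\infty$ we have $1-s_0\to1$ and $1-s_1\to2$, so $\operatorname{srs}_1\to-1$.

Now fix $n$. Two given factors share a group with probability $\rho^t$, where $\rho=q^{-2}+r^2<1$. Also $1-1/a\le\frac12\binom a2$ for every positive integer $a$, with equality for $a\le2$. Therefore

$$
0\le 1-s_t\le\tfrac12\tbinom n2\rho^t,
$$

with equality on the right when $n=2$. Substituting in (5) gives, as $i\to\infty$,

$$
1-\operatorname{srs}_i\le e^{-\Omega(i^2)},\qquad
1-\operatorname{cls}_i=r^i+(r-r^i)(1-\operatorname{srs}_i)=(1+o(1))\,r^i. \tag{10}
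$$

**(a)** With probability $q^{-j}$, factors $1$ and $2$ take equal values on each of $j$ context images. This event is independent of $e_h$. On it, the observations have the same law under $e_h=1$ as under $e_h=2$. Hence $1-\sigma_j\ge q^{-j}/n$. This argument works for any law of the map $m$, bijective or not.

Taking $j=i+1$ and comparing with (10) gives $\operatorname{srs}_i>\sigma_{i+1}$ for large $i$. Also $\sigma_{i+1}\ge\sigma_i$, since a rule may ignore an example. For $n=q=2$ we have $\operatorname{srs}_1=1-\frac12\cdot\frac14=\frac78$, and (6) gives $\sigma_1=\frac12$ and $\sigma_2=\frac34$.

**(b)** Let $q=2$ and $i\ge2$. Each factor other than $e_h$ is consistent with probability $2^{1-i}$, independently. A consistent factor fits exactly one permutation, so it predicts one label for the prompt. For a factor other than $e_h$, this prediction is wrong with probability $1/2$.

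Thus, with probability $(n-1)2^{-i}(1-2^{1-i})^{n-2}$, exactly two factors are consistent and their predictions differ. The posterior of $y_p$ is then uniform, so

$$1-\alpha_i\ge\Bigl(\frac{n-1}2-o(1)\Bigr)2^{-i}.$$

For $n\ge4$ this eventually exceeds $1-\operatorname{cls}_i=(1+o(1))2^{-i}$.

**(c)** For $q\ge3$, both $1/q$ and $1-2/q$ are smaller than $r$. Compare (8) with (10).

**(d)** The labels of $t+1$ examples reveal which group contains $e_h$. Guessing the smallest member of that group fails with probability $\frac1n\,\mathbb E\sum_G(|G|-1)$. Since $|G|\le n$, this is at most $1-s_t$ by (9). ∎
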